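\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\prox}{\operatorname{prox}}

\title{Nonconvex Stochastic Nested Optimization with Lasso-Type Penalties:\\ $\tO(\epsilon^{-2})$ Samples in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonconvex composition of two expected-value functions, coupled to convex penalties by linear constraints. The stochastic ADMM of \cite{wang}, designed for penalties such as the fused and graph-guided lasso, uses $\cO(\epsilon^{-3})$ samples to find an $\epsilon$-stationary point. For these penalties, and for every penalty with a locally sparse proximal map, we reduce the number of samples to $\tO(\epsilon^{-2})$. The bound does not depend on the dimensions or on the graph, even logarithmically. The method reuses and reweights its samples, and makes $\tO(\epsilon^{-3})$ evaluations of them. Both counts are optimal up to logarithmic factors, already for the plain lasso. In particular, no single-pass method can reach the new sample bound.
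\end{abstract}

\section{Introduction}
The problem treated in this paper is
\begin{equation}\label{prob}
\min_{x,y}\; F(x)+\sum_{j=1}^m r_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^m B_jy_j=c,
\qquad F=f_2\circ f_1,\quad f_i=\bE_{\xi_i}f_{i,\xi_i},
\end{equation}
where $f_1:\bR^d\to\bR^l$ and $f_2:\bR^l\to\bR$. Uniform distributions on $N_1$ and $N_2$ components give the finite-sum case.

We count two resources. A \emph{sample} is an independent draw of $\xi=(\xi_1,\xi_2)$. An \emph{evaluation} returns the value and Jacobian of one drawn realization at one point. The online theorem of \cite{wang} bounds both counts by $\cO(\epsilon^{-3})$. They have the same order there because that method is single-pass: it evaluates each sample a bounded number of times.

\section{Motivation and Previous Works}
The splitting in \eqref{prob} is useful for the fused and graph-guided lasso, whose proximal maps have no simple formula. Convex nested ADMM was studied in \cite{yuhuang}. In the nonconvex case, SPIDER \cite{fang} and related estimators give the exponent $3$ for nested problems \cite{zhangxiao,jiang} and for ADMM \cite{huang,wang,hsm}.

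Without a penalty, this exponent is optimal under mean-square smoothness for methods that draw a fresh sample in each round \cite{arjevani}. The finite-sum rate is optimal even for individually smooth components \cite{peng}. The recent method of \cite{mbprox} reuses each batch within one proximal step and again needs $\cO(\epsilon^{-3})$ samples. These works do not use the penalty to save samples. For convex objectives, samples and oracle calls were separated in \cite{foster19}.

Uniform convergence of gradients gives the rate $\epsilon^{-2}$, but with a factor depending on the dimension, or under extra structure such as a generalized linear model \cite{mei,foster18}. On sparse vectors the factor is $\log d$, and that approach cannot remove it. To see this, put a bump with an independent random sign at each coordinate vector. If $d\gg2^n$, some bump has the same sign in all $n$ samples. The standard tools of adaptive data analysis estimate $K$ adaptively chosen scalar means from $\tO(\sqrt K\epsilon^{-2})$ samples \cite{bassily}. For the $K\approx\epsilon^{-1}$ restarts of SPIDER this is already $\epsilon^{-5/2}$.

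Several ingredients below have earlier sources. Correcting weights after a wrong prediction is the principle of private multiplicative weights \cite{hardt}, and reweighting to match estimated means is survey calibration \cite{deville}. Controlling data reuse by description length is due to \cite{dwork}. A tree-structured SPIDER appears in \cite{arora}. Our hard instance uses the quadratic form of Motzkin and Straus \cite{motzkin}.

\section{Contribution}
We give a method for \eqref{prob} that draws $\tO(\epsilon^{-2})$ samples, makes $\tO(\epsilon^{-3})$ evaluations and takes $\cO(\epsilon^{-2})$ outer iterations (Theorem~\ref{upper}). It covers the lasso, the fused and graph-guided lasso on any weighted graph, and the overlapping sparse group lasso. For these penalties the bounds do not involve $d$, $l$, $m$ or the graph, and no rank condition is used.

We also prove that the plain lasso requires $\Omega(\epsilon^{-2})$ samples and $\Omega(\epsilon^{-3}/\log^2(1/\epsilon))$ evaluations (Theorem~\ref{lower}). The first bound is a classical testing argument. The second shows that the penalty alone does not lower the exponent of a single-pass method.

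The upper bound rests on two facts. First, the subspaces visited by the iterates can be described with $\tO(1/\epsilon)$ bits in any dimension. Second, a chain of batches that correct one another can tolerate $D$ bits of adaptivity with $\tO(D/\epsilon+\epsilon^{-2})$ samples, where a union bound would need $D/\epsilon^2$.

The improvement needs Assumption~5 below, and we do not claim it for arbitrary convex penalties. The logarithmic powers are large and have not been optimized.

\section{Assumptions and Notations}
Norms are Euclidean or operator norms unless marked otherwise. Write $B=[B_1\cdots B_m]$, $g(y)=\sum_jr_j(y_j)$, and
\[
r(x)=\inf\{g(y):Ax+By=c\},\qquad \Phi=F+r .
\]
We are given a starting point $x^0$ and constants $\ell,\Delta,R,s\ge1$, $\sigma\ge0$ and $\gamma\in(0,1]$. Put $L=2\ell^3$ and $P=\prox_{r/L}$.
\begin{enumerate}
\item Every realization $f_{i,\xi_i}$ is $\ell$-Lipschitz and has an $\ell$-Lipschitz Jacobian.
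\item $\bE\|f_{1,\xi_1}(x^0)-f_1(x^0)\|^2\le\sigma^2$.
\item The functions $r_j$ and $r$ are proper, closed and convex, and subproblem \eqref{sub} has a KKT point for every $u$.
\item $\Phi(x^0)-\inf\Phi\le\Delta$, and $\Phi(x)\le\Phi(x^0)$ implies $\|x\|\le R$.
\item (Local sparsity.) For each $u$ with $\|u\|\le R+1$ there is a subspace $V(u)$ of dimension at most $s$ that contains $P(u')$ whenever $\|u'-u\|\le\gamma$.
\end{enumerate}
The algorithm does not need to know the subspaces. The notation $\tO$ hides a polynomial in $\ell$ and $\log(2\ell\Delta Rs/(\gamma\epsilon))$, and nothing else.

\begin{definition}
A random triple $(x,y,z)$ is $\epsilon$-stationary if $\bE\Res(x,y,z)^2\le\epsilon^2$, where
\[
\Res(x,y,z)=\max\bigl\{\|\nabla F(x)-A^Tz\|,\ \dist(B^Tz,\partial g(y)),\ \|Ax+By-c\|\bigr\}.
\]
\end{definition}
This implies the criterion of \cite{wang}, and is equivalent to it up to a factor $\sqrt3$ in $\epsilon$.

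\begin{lemma}[Lasso-type penalties]\label{pen}
Let $\lambda>0$, suppose $\Phi(x^0)-\inf F\le\Delta$, and let $r$ be one of the following, with arbitrary nonnegative weights $w$:
\begin{itemize}
\item[(a)] $\lambda\|x\|_1+\sum_{i,j}w_{ij}|x_i-\varsigma_{ij}x_j|$, with signs $\varsigma_{ij}=\pm1$;
\item[(b)] $\lambda\|x\|_1+\sum_Gw_G\|x_G\|$, with arbitrary, possibly overlapping groups;
\item[(c)] $\lambda\sum_G\|x_G\|$, for a partition into groups of size at most $b$.
\end{itemize}
Then Assumptions 3--5 hold with $R=\max\{1,\Delta/\lambda\}$, $\gamma=\min\{1,\lambda/(2L)\}$ and $s=b(R+1)^2/\gamma^2$, where $b=1$ in (a) and (b).
\end{lemma}
\begin{proof}
Take $B=-I$ and $c=0$, and let $A$ stack the linear maps inside the norms. Then $g$ is finite and convex, which gives Assumption~3. Assumption~4 follows from $r(x)\ge\lambda\|x\|$.

In (a), let $h$ be the graph term and $p(u)=\prox_{h/L}(u)$. We recall the decomposition of \cite{friedman,yu}. Let $x$ be the soft thresholding of $p=p(u)$ at level $\lambda/L$. Soft thresholding is odd and nondecreasing, so $x_i-\varsigma_{ij}x_j$ is zero or has the sign of $p_i-\varsigma_{ij}p_j$. Thus $\partial h(p)\subseteq\partial h(x)$, and
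\[
L(u-x)=L(u-p)+L(p-x)\in\partial h(x)+\lambda\partial\|x\|_1 .
\]
Hence $x=P(u)$. The map $p$ is nonexpansive and $p(0)=0$. For $\|u'-u\|\le\gamma$, the support of $P(u')$ therefore lies in $\{i:|p_i(u)|>\gamma\}$, a set of size at most $\|u\|^2/\gamma^2$.

In (b), if $|u'_i|\le\lambda/L$, setting a nonzero $i$-th coordinate to zero strictly lowers the proximal objective. So the support lies in $\{i:|u_i|>\gamma\}$. In (c), only groups with $\|u_G\|>\gamma$ can be active.
\end{proof}

\section{Main Result}
We follow the chain rule through three random fields:
\[
q_1(x,\xi)=f_{1,\xi_1}(x),\qquad q_2(x,\xi)=\nabla f_{2,\xi_2}(f_1(x)),\qquad q_3(x,\xi)=f'_{1,\xi_1}(x)^T\nabla f_2(f_1(x)).
\]
Each is $L$-Lipschitz in $x$. Write $\mu_i(x)=\bE q_i(x,\xi)$. Then $\mu_3=\nabla F$, so $F$ is $L$-smooth and $\|\nabla F\|\le\ell^2\le L/2$.

At the iterate $x^k$ we compute estimates $v_i^k\approx\mu_i(x^k)$ in the order $i=1,2,3$. The computable substitutes for the three fields are
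\[
\tilde q_1^k(\xi)=f_{1,\xi_1}(x^k),\qquad \tilde q_2^k(\xi)=\nabla f_{2,\xi_2}(v_1^k),\qquad \tilde q_3^k(\xi)=f'_{1,\xi_1}(x^k)^Tv_2^k .
\]
With $u=x^k-v_3^k/L$, the next iterate comes from the deterministic convex problem
\begin{equation}\label{sub}
\min_{p,y}\ \tfrac L2\|p-u\|^2+g(y)\quad\text{s.t.}\quad Ap+By=c .
\end{equation}
Call $(p,y,z)$ a \emph{$\beta$-solution at $u$} if the four numbers
\[
\|p-P(u)\|,\qquad \|L(p-u)-A^Tz\|,\qquad \dist(B^Tz,\partial g(y)),\qquad \|Ap+By-c\|
\]
are at most $\beta$. Any deterministic routine that returns such a triple may be used, and it consumes no samples. For the penalties of Lemma~\ref{pen}, the alternating minimization variant of ADMM \cite{tseng} needs only products with $A,A^T$ and the proximal maps of the $r_j$. We record the standard analysis.

\begin{lemma}[Cost of the subproblem]\label{admm}
Let $B=-I$ and $c=0$, and let $g$ be the support function of a compact convex set $\mathcal C=-\mathcal C$. Put $\rho=L/\|A\|^2$. Starting from $z=0$ and $p=u$, repeat
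\[
y\leftarrow\prox_{g/\rho}(Ap-z/\rho),\qquad z\leftarrow z-\rho(Ap-y),\qquad p\leftarrow u+A^Tz/L .
\]
This gives a $\beta$-solution in $\cO(\beta^{-2})$ steps, and in $\cO(\log(2+\|u\|/\beta))$ steps if $\mathcal C$ is a box. The constants depend on $A$, $\mathcal C$ and $L$.
\end{lemma}
\begin{proof}
After each step, $-z\in\partial g(y)$ and $L(p-u)=A^Tz$. By Moreau's identity, $z$ follows projected gradient descent with step $\rho$ for $\frac L2\|u+A^Tz/L\|^2$ on $\mathcal C$. Let $e_i$ be the optimality gap after $i$ steps and $Z^*$ the solution set. Then
\[
\tfrac L2\|p^i-P(u)\|^2\le e_i,\qquad \|Ap^{i+1}-y^{i+1}\|\le\|z^{i+1}-z^i\|/\rho\le\sqrt{2e_i/\rho}.
\]
The usual bound $e_{i+j}\le\dist(z^i,Z^*)^2/(2\rho j)$ gives the first claim. For a box, $Z^*=\{z\in\mathcal C:A^Tz=L(P(u)-u)\}$ is a polyhedron. Hoffman's bound \cite{hoffman} gives $\dist(z^i,Z^*)\le\kappa L\|p^i-P(u)\|$ with $\kappa$ independent of $u$. The gap is therefore halved every $\lceil2\kappa^2\|A\|^2\rceil$ steps.
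\end{proof}

Section~\ref{secpool} builds a batch estimator that stays accurate when it is reused. Section~\ref{secspider} places it inside a SPIDER recursion and proves the main theorem.

\section{Reusable Mini-Batch Estimator}\label{secpool}
A \emph{pool} has parameters $\alpha\in(0,1/2]$ and integers $n,t$. It stores independent batches $S_0,\dots,S_t$ of $n$ samples each. Every stored sample has a weight $w$, which starts at $1$ and is kept between queries. We write $\hat\bE_j$ for the average over $S_j$ and $\clip$ for the projection onto $[-1,1]$. \emph{Link} $j$ joins $S_j$ to $S_{j+1}$, for $0\le j<t$.

\medskip\noindent\textbf{Algorithm 1: estimating the mean of a vector-valued map $\tilde q(\xi)$.}
\begin{enumerate}
\item Evaluate $\tilde q$ once at each stored sample.
\item Perform a \emph{round} of $3t$ \emph{tests}. In a test, draw a fresh standard Gaussian vector $\zeta$ and put $\tilde\phi=\clip(\langle\zeta,\tilde q\rangle/t)$. Let $e_j=\hat\bE_j[w\tilde\phi]$, always with the current weights. While $|e_{j+1}-e_j|>6\alpha$ for some $j$, take the smallest such $j$, let $\varsigma$ be the sign of $e_{j+1}-e_j$, and make a \emph{correction} at link $j$:
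\[
w\leftarrow w+\alpha\varsigma\tilde\phi\ \text{ on }S_j,\qquad w\leftarrow w-\tfrac12\alpha\varsigma\tilde\phi\ \text{ on }S_{j+1}.
\]
\item If the round contained a correction at link $0$, repeat step 2. Otherwise return $\hat\bE_0[w\tilde q]$.
\end{enumerate}
The pool \emph{fails}, and the interaction ends, as soon as its total number of corrections exceeds $1/(2\alpha)$.
\medskip

A \emph{client} is a procedure whose own randomness $\omega$ is independent of the pool. It submits at most $K$ queries $\tilde q$, with values in a fixed Euclidean space. For the analysis, each query comes with a \emph{reference map} $q$, which need not be computable. Both maps are determined by $\omega$ and the earlier answers.

\begin{definition}
A client is $(D_1,D_2)$-admissible if the following conditions hold.
\begin{itemize}
\item Every query satisfies $\|q\|\le1$ and $\|\tilde q-q\|\le\alpha$ pointwise.
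\item There is a nonrandom family of at most $e^{D_1}$ lists, each with at most $e^{D_2}$ maps, such that in every run all reference maps belong to one list.
\end{itemize}
\end{definition}

\begin{lemma}[Accuracy under reuse]\label{pool}
There is an absolute constant $t_0$ with the following property. Suppose that $t\ge t_0$, $2^t>\max\{K,1/\alpha\}$, the client is $(D_1,D_2)$-admissible, and
\begin{equation}\label{size}
n\ge\frac{20D_1}{\alpha}+\frac{30(D_2+4t)}{\alpha^2}.
\end{equation}
Then, with probability at least $1-2^{-t}$, the pool does not fail and every answer is within $40t^2\alpha$ of the mean $\bE q$ of its reference map.
\end{lemma}
\begin{proof}
Every run has at most $1/(2\alpha)+1\le1/\alpha$ corrections, so all weights stay in $[0,2]$. It has at most $K+1/\alpha\le2^{t+1}$ rounds, hence at most $Q=3t2^{t+1}$ tests, and $2Q\le4^t$. We regard the Gaussian vectors as drawn in advance and used in order. For each test put $\phi=\clip(\langle\zeta,q\rangle/t)$. The mean $\bE$ of a map always refers to a new sample $\xi$, with the map held fixed.

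\emph{Step 1: replacing queries by reference maps.} The vector $\zeta$ of a test is independent of $q$, $\tilde q$ and the batches. By Jensen's inequality, $X=\hat\bE_j|\langle\zeta,\tilde q-q\rangle|/\alpha$ satisfies $\bE_\zeta e^{X^2/4}\le\sqrt2$. Thus, except with probability $\sqrt2Q(t+1)e^{-t^2/4}$,
\begin{equation}\label{approx}
\hat\bE_j|\tilde\phi-\phi|\le\alpha\quad\text{for every test and every }j .
\end{equation}

\emph{Step 2: a potential.} Fix any moment of the run. Let $\nu_j$ be the number of corrections so far at link $j$, and let $\Sigma_j$ be the sum of the functions $\varsigma\phi$ over these corrections. Both are zero for $j=-1$ and $j=t$. Define
\[
W=\sum_j2^j\nu_j,\qquad \psi_j=\alpha\bigl(\Sigma_j-\tfrac12\Sigma_{j-1}\bigr)\quad(0\le j\le t).
\]
Then $|\psi_j|\le1$, and $\sum_j2^j\psi_j=0$ identically. Define $\tilde\psi_j$ in the same way from $\tilde\phi$, so that $w=1+\tilde\psi_j$ on $S_j$. The potential
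\[
\sum_j2^j\,\hat\bE_j\bigl[\tfrac12(w^2-1)\bigr]=\sum_j2^j\,\hat\bE_j\bigl[\tilde\psi_j+\tfrac12\tilde\psi_j^2\bigr]
\]
starts at zero. A correction at link $j$ changes it by at most
\[
2^j\bigl(\alpha\varsigma e_j+\tfrac12\alpha^2\bigr)+2^{j+1}\bigl(-\tfrac12\alpha\varsigma e_{j+1}+\tfrac18\alpha^2\bigr)\le-5\cdot2^j\alpha^2 .
\]
By \eqref{approx}, $\hat\bE_j|\tilde\psi_j-\psi_j|\le\alpha^2(\nu_j+\nu_{j-1}/2)$. The function $u+u^2/2$ is $2$-Lipschitz on $[-1,1]$, so replacing every $\tilde\psi_j$ by $\psi_j$ changes the potential by at most $4\alpha^2W$. Since $\sum_j2^j\bE\psi_j=0$, we obtain
\begin{equation}\label{pot}
\alpha^2W\le\sum_j2^jG_j(\psi_j),\qquad\text{where}\quad G_j(\psi)=\bE\psi-\hat\bE_j\bigl[\psi+\tfrac12\psi^2\bigr].
\end{equation}

\emph{Step 3: one fixed function.} Let $|\psi|\le1$ be independent of $S_j$, and put $X=\bE\psi-\psi(\xi)-\psi(\xi)^2/2$. Then $\bE X=-\bE\psi^2/2$, $\operatorname{Var}X\le\frac94\bE\psi^2$ and $|X-\bE X|\le2$. Using $e^u\le1+u+u^2$ for $|u|\le1$ gives
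\[
\bE e^{X/5}\le\exp\bigl((-\tfrac1{10}+\tfrac9{100})\bE\psi^2\bigr)\le1 .
\]
By Markov's inequality,
\begin{equation}\label{tail}
\Pr\{G_j(\psi)>5b/n\}\le e^{-b}\qquad(b>0).
\end{equation}

\emph{Step 4: counting the possible $\psi_j$.} For $j=0$, condition on the Gaussian vectors. If $\nu_0=\nu$, then $\psi_0$ is specified by a list and by $\nu$ triples, each consisting of a map in that list, a test number and a sign. This gives at most $e^{D_1}(e^{D_2}4^t)^\nu$ candidates, all independent of $S_0$.

For $j\ge1$, condition on $\omega$, the Gaussian vectors and $S_0,\dots,S_{j-1}$. The \emph{record} of a link is the sequence of test numbers and signs of its corrections. The record of link $j-1$ lets us replay all tests begun so far without seeing $S_j,\dots,S_t$.

Indeed, the smallest violated link has priority, and links $0,\dots,j-2$ involve only known batches. In each test we first settle those links. We then apply the recorded corrections of that test to $S_{j-1}$ one at a time, settling the lower links after each. This reproduces the corrections at link $0$, and hence the rounds, the answers and the client's next queries. A failure only truncates the run.

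Consequently the records of links $j-1$ and $j$ determine $\psi_j$. We discard pairs of records whose replay does not reach the tests they mention. For $\nu_{j-1}+\nu_j=\nu$ there remain at most $(\nu+1)4^{t\nu}$ candidates, all independent of $S_j$.

Apply \eqref{tail} to every candidate with $1\le\nu\le1/\alpha$, and note that $\nu=0$ gives $\psi_j=0$. Except with probability $(t+1)\sum_{\nu\ge1}(2\cdot4^te^{-4t})^\nu$, at every moment and for every $j$,
\begin{equation}\label{count}
G_j(\psi_j)\le\frac5n\Bigl(D_1\mathbf 1_{j=0}+(D_2+4t)(\nu_{j-1}+\nu_j)\Bigr).
\end{equation}

\emph{Step 5: the last link is never corrected.} We have $\sum_j2^j(\nu_{j-1}+\nu_j)=3W$. Hence \eqref{pot}, \eqref{count} and \eqref{size} give
\[
\alpha^2W\le\frac{5D_1}n+\frac{15(D_2+4t)}nW\le\frac\alpha4+\frac{\alpha^2W}2 .
\]
So $W\le1/(2\alpha)<2^{t-1}$ at every moment. The pool never fails, and $\nu_{t-1}=0$.

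The weights on $S_t$ therefore stay equal to $1$, and the tests are those of the replay with an empty record for link $t-1$. That replay is independent of $S_t$. By Hoeffding's inequality, all its tests satisfy $|\hat\bE_t\phi-\bE\phi|\le\alpha$, except with probability $2Qe^{-n\alpha^2/2}$. Together with \eqref{approx}, this shows that at the end of every test
\begin{equation}\label{scalar}
|e_0-\bE\phi|\le6t\alpha+2\alpha\le8t\alpha .
\end{equation}

\emph{Step 6: from tests to vectors.} Condition on the state at the start of a round, and freeze the weights $w$ on $S_0$. Suppose that $v=\hat\bE_0[w\tilde q]-\bE q$ has norm greater than $40t^2\alpha$. For a fresh $\zeta$, write
\[
t\bigl(\hat\bE_0[w\tilde\phi]-\bE\phi\bigr)=\langle\zeta,v\rangle+Z,
\]
where $Z$ is the clipping error. If $\|u\|\le2$, then $\bE_\zeta(|\langle\zeta,u\rangle|-t)_+\le2e^{-t^2/8}$. Thus $\bE_\zeta|Z|\le6e^{-t^2/8}\le\alpha/4$, and $|Z|\le\alpha$ with probability at least $3/4$. Also $|\langle\zeta,v\rangle|\ge\|v\|/4$ with probability at least $3/4$. So, with probability at least $1/2$,
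\[
|\hat\bE_0[w\tilde\phi]-\bE\phi|>8t\alpha .
\]
Except with probability $2^{t+1}2^{-3t}$, every round that starts with $\|v\|>40t^2\alpha$ contains such a $\zeta$. By \eqref{scalar}, such a round must change the weights on $S_0$, so it returns no answer.

The four exceptional probabilities sum to at most $2^{-t}$ when $t_0$ is large enough.
\end{proof}

\section{SARAH/SPIDER Estimator with Reused Batches}\label{secspider}
We estimate differences between iterates, with one pool for each field and each distance scale. Short differences are frequent, but their pools are small.

Let $0<\epsilon\le\gamma$. For an integer $t$ fixed below, put
\[
\tau=\frac{\epsilon}{10L},\quad \Lambda=\frac{60\Delta}\epsilon,\quad K=\Bigl\lceil\frac\Lambda\tau\Bigr\rceil,\quad \Gamma=400Lt^3,\quad \beta_i=\frac{L\tau}{16}\,\Gamma^{i-3}\ \ (0\le i\le3),\quad \beta=\beta_0 .
\]
The scales are $\delta_a=4R2^{-a}$ for $0\le a\le\bar a$, where $\bar a$ is the least index with $\delta_{\bar a}\le\tau$. Put also
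\[
\mathcal N=(3R/\beta)^s,\qquad J=\lceil8\Lambda/\gamma\rceil,\qquad D_1=J\log\mathcal N,\qquad D_2=2\log((J+2)\mathcal N).
\]
For $1\le i\le3$ and $1\le a\le\bar a$, pool $(i,a)$ has $\alpha_{i,a}=2\beta_{i-1}/\delta_a\le1/2$ and the least size $n$ allowed by \eqref{size}. The pools are independent.

We take the least $t\ge\max\{t_0,\bar a\}$ for which $2^t$ exceeds $K$, every $1/\alpha_{i,a}$, and $12tL^2(3+\Delta)^2/\epsilon^2$. These quantities are polynomial in $t$, so $t=\cO(\log(2\ell\Delta R/\epsilon))$.

For the initial estimates we use the geometric median of means \cite{minsker}. For a random vector of total variance at most $V$, it uses $\cO(t(1+V/\beta^2))$ samples and has error at most $\beta$ with probability at least $1-2^{-t}$, in any dimension.

\medskip\noindent\textbf{Algorithm 2: stochastic nested splitting with reused batches.}

For $i=1,2,3$, let $v_i^0$ be the median-of-means estimate of $\bE\tilde q_i^0$ from fresh samples, with $V=\sigma^2+L^2$. Set the anchor indices $\pi_0=\dots=\pi_{\bar a}=0$. For $k=1,2,\dots$:
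\begin{enumerate}
\item Compute a $\beta$-solution $(x^k,y^k,z^k)$ at $u^{k-1}=x^{k-1}-v_3^{k-1}/L$.
\item If $\|x^k-x^{k-1}\|\le\tau$, return $(x^k,y^k,z^k)$. Otherwise, abort if $\sum_{j<k}\|x^{j+1}-x^j\|>\Lambda$.
\item Let $a\ge1$ be the least index with $\|x^k-x^{\pi_a}\|>\delta_a$. Put $k'=\pi_{a-1}$, and then set $\pi_a=\dots=\pi_{\bar a}=k$.
\item For $i=1,2,3$, submit $(\tilde q_i^k-\tilde q_i^{k'})/(4L\delta_a)$ to pool $(i,a)$, and set $v_i^k=v_i^{k'}+4L\delta_a\cdot(\text{answer})$.
\end{enumerate}
The algorithm also aborts if a pool fails or if some $\|v_3^k\|$, $k\ge0$, exceeds $L$. On aborting it returns a $\beta$-solution at $u=x^0$.
\medskip

The index in step 3 exists, because $\pi_{\bar a}=k-1$ and $\delta_{\bar a}\le\tau$. For the analysis let $\bar x^0=x^0$ and $\bar x^{j+1}=P(u^j)$, so that $\|\bar x^j-x^j\|\le\beta$. Note that $\beta\le\tau/32$ and $\tau\le\gamma/20$.

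\begin{lemma}[Stationary point convergence]\label{descent}
Suppose that $\|v_3^j-\nabla F(x^j)\|\le\beta_3$ for all $j<k$. If $\|x^k-x^{k-1}\|\le\tau$, then $\Res(x^k,y^k,z^k)\le\epsilon/2$. If all of the first $k$ steps are longer than $\tau$, then $\|\bar x^j\|\le R$ for $j\le k$ and $\sum_{j<k}\|x^{j+1}-x^j\|\le\Lambda$.
\end{lemma}
\begin{proof}
In the first case, $L(x^k-u^{k-1})=L(x^k-x^{k-1})+v_3^{k-1}$. Hence
\[
\|\nabla F(x^k)-A^Tz^k\|\le2L\tau+\beta_3+\beta\le\epsilon/2,
\]
and the other two residuals are at most $\beta$.

In the second case, write $u^j=\bar x^j-\bar v/L$. Then $\|\bar v-\nabla F(\bar x^j)\|\le\beta_3+2L\beta\le L\tau/8$. Let $D=\|\bar x^{j+1}-\bar x^j\|$, so that $D\ge\frac34\|x^{j+1}-x^j\|>\frac34\tau$. Since $L(u^j-\bar x^{j+1})\in\partial r(\bar x^{j+1})$ and $F$ is $L$-smooth,
\[
\Phi(\bar x^j)-\Phi(\bar x^{j+1})\ge\frac L2D^2-\frac{L\tau}8D\ge\frac{L\tau}4D\ge\frac\epsilon{60}\|x^{j+1}-x^j\| .
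\]
Both claims now follow from Assumption~4.
\end{proof}

Next we show that the path has a short description. Put $U(x)=x-\nabla F(x)/L$, which is $2$-Lipschitz. For $\|x\|\le R$ we have $\|U(x)\|\le R+1$. Fix a $\beta$-net $N(x)$ of $\{p\in V(U(x)):\|p\|\le R\}$, contained in that set and of size at most $\mathcal N$.

A \emph{chain} is a sequence $\hat x_0=x^0,\hat x_1,\dots,\hat x_J$ with $\hat x_{j+1}\in N(\hat x_j)$. Its \emph{atlas} is $\{x^0\}\cup\bigcup_{j\le J}N(\hat x_j)$. There are at most $\mathcal N^J$ atlases, each with at most $(J+2)\mathcal N$ points. They depend on the problem but not on the samples.

\begin{lemma}[Description of the path]\label{atlas}
In the second case of Lemma~\ref{descent}, there are points $\tilde x^0=x^0,\tilde x^1,\dots,\tilde x^k$ in one atlas with $\|\tilde x^j-x^j\|\le2\beta$. Each $\tilde x^j$ is determined by the run up to the computation of $x^j$.
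\end{lemma}
\begin{proof}
We maintain a center $\hat x$, initially $x^0$, with $\|x^j-\hat x\|\le\gamma/4$. Then
\[
\|u^j-U(\hat x)\|\le\beta_3/L+2\|x^j-\hat x\|\le\gamma .
\]
So $\bar x^{j+1}\in V(U(\hat x))$ by Assumption~5, and $\|\bar x^{j+1}\|\le R$ by Lemma~\ref{descent}. Let $\tilde x^{j+1}$ be the point of $N(\hat x)$ nearest to $\bar x^{j+1}$, with ties broken by a fixed rule. If $\|x^{j+1}-\hat x\|>\gamma/4$, make $\tilde x^{j+1}$ the new center.

Before each change of center, the iterates travel at least $\gamma/4-2\beta\ge\gamma/8$ since the preceding change. There are thus at most $J$ changes, and the centers form the beginning of a chain.
\end{proof}

\begin{lemma}[Bound on the estimation error]\label{est}
With probability at least $1-6t2^{-t}$, no pool fails and every computed estimate satisfies
\begin{equation}\label{acc}
\|v_i^k-\mu_i(x^k)\|\le\beta_i .
\end{equation}
\end{lemma}
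\begin{proof}
To the query in step 4 assign the reference map
\begin{equation}\label{refmap}
q(\xi)=\frac{q_i(\tilde x^k,\xi)-q_i(\tilde x^{k'},\xi)}{4L\delta_a}.
\end{equation}
For the analysis, halt the run at the first of the following events: an initial estimate misses $\bE\tilde q_i^0$ by more than $\beta$; a pool fails; or an answer misses $\bE q$ by more than $40t^2\alpha_{i,a}$. We prove \eqref{acc} up to this time by induction in the order of computation, and check admissibility along the way.

Once the earlier estimates satisfy \eqref{acc}, Assumption~1 gives
\begin{equation}\label{subst}
\|\tilde q_i^k(\xi)-q_i(x^k,\xi)\|\le\ell\beta_{i-1}\quad\text{for all }\xi,
\end{equation}
where the left side is zero for $i=1$. In particular, $\|v_i^0-\mu_i(x^0)\|\le\beta+\ell\beta_{i-1}\le2L\beta_{i-1}\le\beta_i$.

Let $k\ge1$. Lemmas~\ref{descent} and~\ref{atlas} apply, so \eqref{refmap} is defined. We have $\|x^k-x^{k'}\|\le\delta_{a-1}=2\delta_a$. For $a\ge2$ this follows from the minimality of $a$, and for $a=1$ from $\|x^k-x^0\|\le2R+\beta$. Together with \eqref{subst}, this shows that the submitted query $\tilde q$ and its reference map satisfy
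\[
\|q\|\le\frac{2\delta_a+4\beta}{4\delta_a}\le1,\qquad
\|\tilde q-q\|\le\frac{2(\ell\beta_{i-1}+2L\beta)}{4L\delta_a}\le\alpha_{i,a}.
\]
The index $k'$ is either $0$ or an iteration whose scale index was less than $a$. Following $k,k',\dots$ therefore reaches $0$ in at most $\bar a\le t$ moves. The rescaled means of the reference maps telescope to $\mu_i(\tilde x^k)-\mu_i(x^0)$. If the run has not halted, then
\[
\|v_i^k-\mu_i(x^k)\|\le2L\beta_{i-1}+t\cdot320Lt^2\beta_{i-1}+2L\beta\le\Gamma\beta_{i-1}=\beta_i .
\]
This completes the induction.

Now fix one pool. The rest of the halted run is a client of that pool, with $\omega$ consisting of the initial samples and the randomness of all other pools. For each atlas, form the list of maps \eqref{refmap} over all pairs of its points. By Lemma~\ref{atlas} and the bounds above, the client is $(D_1,D_2)$-admissible. It submits at most $K$ queries. By Lemma~\ref{pool}, this pool causes the halt with probability at most $2^{-t}$.

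The same bound holds for each initial estimate. Indeed, $\tilde q_1^0$ has variance at most $\sigma^2$, while $\tilde q_2^0$ and $\tilde q_3^0$ have norm at most $L$ as long as the run has not halted. A union bound over these $3+3\bar a\le6t$ events finishes the proof.
\end{proof}

\begin{theorem}[Total sampling complexity]\label{upper}
Under Assumptions 1--5 and for $0<\epsilon\le\gamma$, Algorithm 2 returns an $\epsilon$-stationary point of \eqref{prob}. In every run it uses
\[
\tO\!\left(\frac{\sigma^2+sR(R+\Delta/\gamma)}{\epsilon^2}\right)\text{ samples}\qquad\text{and}\qquad
\tO\!\left(\frac{\sigma^2}{\epsilon^2}+\frac{s\Delta(R+\Delta/\gamma)}{\epsilon^3}\right)\text{ evaluations},
\]
and it solves $\cO(L\Delta\epsilon^{-2})$ subproblems. For the penalties of Lemma~\ref{pen}, the counts are $\tO(\epsilon^{-2})$ and $\tO(\epsilon^{-3})$, with constants polynomial in $\ell,\sigma,\Delta,1/\lambda,b$ and independent of all other problem data.
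\end{theorem}
\begin{proof}
On the event of Lemma~\ref{est}, $\|v_3^k\|\le L/2+\beta_3\le L$. By Lemma~\ref{descent}, the algorithm does not abort and its output has residual at most $\epsilon/2$.

In every run the residual is at most $L(3+\Delta)$. For a return in step 2 this follows from $\|v_3^{k-1}\|\le L$. For an abort, $D=\|P(x^0)-x^0\|$ satisfies
\[
LD^2\le r(x^0)-r(P(x^0))\le\Delta+LD/2 .
\]
Hence $D\le1+\Delta$, and the residual is at most $L/2+L(D+\beta)+\beta$. By the choice of $t$,
\[
\bE\Res^2\le\epsilon^2/4+6t2^{-t}L^2(3+\Delta)^2\le\epsilon^2 .
\]

For the counts, note that $1/\alpha_{i,a}=\tO(\delta_a/\epsilon)$, $D_1=\tO(s\Delta/(\gamma\epsilon))$ and $D_2=\tO(s)$. Since $\delta_a\le2R$ for $a\ge1$, pool $(i,a)$ stores
\[
\tO\bigl(s\,\delta_a(R+\Delta/\gamma)\epsilon^{-2}\bigr)
\]
samples. Summing over the pools and adding the initial samples gives the first bound.

An iteration $k$ with scale index $a$ follows a path segment, from $\pi_a$ to $k$, of length greater than $\delta_a$. For fixed $a$ these segments do not overlap, so pool $(i,a)$ receives at most $\Lambda/\delta_a$ queries. Each query costs two evaluations per stored sample. The factors $\delta_a$ cancel, which gives the second bound. Finally, there are at most $K+2$ subproblems.
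\end{proof}

\begin{remark}
For a fixed graph-guided lasso, Lemma~\ref{admm} bounds the total number of multiplier steps by $\cO(\epsilon^{-2}\log(1/\epsilon))$. This constant depends on the constraint matrix, as the constants in \cite{wang} do, but it does not enter the sample or evaluation counts. In the finite-sum case, Theorem~\ref{upper} shows that only $\tO(\epsilon^{-2})$ components need ever be read, however large $N_1$ and $N_2$ are.
\end{remark}

\section{Lower Bounds}
In this section $A=I$, $B=-I$, $c=0$, $g=\|\cdot\|_1$ and $x^0=0$. We construct a lasso problem whose stationary points reveal a hidden leaf of a tree.

Index the coordinates by the vertices of a complete binary tree of depth $T$, with root $o$ and a hidden leaf $\theta$. Let $M$ be the identity plus the adjacency matrix, so $\|M\|\le4$. Put
\[
\varrho=\sqrt{(x^TMx)_+},\qquad h_j=\frac{\dist(j,\theta)}{4T},\qquad \bar h_j=\frac{\dist(j,o)}{4T},
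\]
with distances measured in the tree. A sample $\xi$ consists of independent signs with $\bE\xi_j=h_j\in[0,1/2]$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Fix a smooth $\varphi$ with $-1.2\le\varphi'\le0$, such that $\varphi'=0$ on $[0,1]$, $\varphi'=-1.2$ on $[2,4]$ and $\varphi=0$ on $[5,\infty)$. Define
\[
G(x)=\chi(\|x\|-5)\bigl[\varphi(\varrho)+\chi(\varrho-2)(12-2x_o)\bigr].
\]
The bracket is nonnegative for $\|x\|\le6$. Differentiating through $\varrho$, $\|x\|$ and $x_o$ in turn gives
\begin{equation}\label{dG}
\partial_jG=-\mu\,(Mx)_j-\nu\,x_j-\eta\,\mathbf 1_{j=o},\qquad \eta=2\chi(\|x\|-5)\chi(\varrho-2).
\end{equation}
Here $\mu=\mu(x)$ and $\nu=\nu(x)$ lie in $[0,C_1]$ for an absolute constant $C_1\ge1$.

Let $c_0=1/(8C_1)$ and $\psi(u)=1-\chi(u/c_0-1)$, so that $\psi=0$ below $c_0$ and $\psi=1$ above $2c_0$. Define
\[
H_\xi(x)=\chi(\|x\|-5)\sum_j\bigl[\chi(\varrho-3)\bar h_j+(1-\chi(\varrho-3))\xi_j\bigr]\,x_j\,\psi((Mx)_j).
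\]
For $\|x\|\le6$, at most $C_2=(24/c_0)^2$ indices satisfy $(Mx)_j\ge c_0$. Hence $H_\xi$ and its first two derivatives are bounded by absolute constants, and so are those of $G$. Choose an absolute $\kappa\in(0,0.01]$ with $\kappa\|\nabla H_\xi\|\le0.01$.

Let $x_-$ be the negative part of $x$. Put $Q(x)=\|x_-\|^2/2$ if $\|x_-\|\le6$, and $Q(x)=6\|x_-\|-18$ otherwise. This function is $6$-Lipschitz and $1$-smooth. The instance is
\[
f_{1,\xi}=G+5C_1Q+\kappa H_\xi,\qquad f_2(u)=u .
\]
By Lemma~\ref{pen}, it satisfies Assumptions 1--5 with absolute constants.

\begin{lemma}[Location of the stationary points]\label{leaf}
Let $\varepsilon=\kappa/(16T)$. If $\dist(0,\nabla F(x)+\partial\|x\|_1)\le\varepsilon$, then the support of $x$ is $\{\theta\}$.
\end{lemma}
\begin{proof}
Suppose that the smallest coordinate is $x_j=-u<0$. Stationarity requires $\partial_jF\ge1-\varepsilon$. If $\|x\|\le6$, then $(Mx)_j\ge-4u$ gives $\partial_jG\le5C_1u$, while $\partial_jQ=-u$. So $\partial_jF\le0.01$. If $\|x\|>6$, then $\partial_jF\le0$. Both cases are impossible. Hence $x\ge0$, $\nabla Q(x)=0$ and $\|x\|\le\varrho$.

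If $\varrho\ge5$, then $\nabla G(x)=0$, and any positive coordinate violates stationarity. So $\varrho<5$ and $\nu=0$. By \eqref{dG} and stationarity,
\begin{equation}\label{kkt}
\mu(Mx)_j+\eta\mathbf 1_{j=o}\le1.02\ \text{ for all }j,\qquad
\mu(Mx)_j+\eta\mathbf 1_{j=o}\ge0.98\ \text{ if }x_j>0 .
\end{equation}

Suppose that $3\le\varrho\le4$. Then $\eta=0$ and $\mu\varrho=1.2$. The vector $p=\mu x$ has $p^TMp=1.44$, so \eqref{kkt} gives $1.4\le\|p\|_1\le1.5$. If two support vertices are at distance at least $3$, their closed neighborhoods are disjoint, and $\|p\|_1\ge1.96$. Otherwise the support lies in the closed neighborhood of one vertex, because the graph is a tree, and $\|p\|_1\le1.02$. Both alternatives are contradictions.

In the remaining cases, put $(w,j^*)=(\bar h,o)$ if $\varrho<3$, and $(w,j^*)=(h,\theta)$ if $\varrho>4$. Near $x$ we have $\bE H_\xi=\sum_jw_jx_j\psi((Mx)_j)$, and $w_{j^*}=0$. Every support vertex $j\ne j^*$ has $\eta\mathbf 1_{j=o}=0$, so $(Mx)_j\ge0.98/C_1>2c_0$. All terms containing $\psi'$ therefore vanish, and $\partial_j\bE H_\xi=w_j\psi((Mx)_j)$ for every $j$.

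Suppose that the support contains a vertex other than $j^*$. Let $i$ be a support vertex farthest from $j^*$, and let $i'$ be its neighbor toward $j^*$. Then
\[
2c_0<(Mx)_i=x_i+x_{i'}\le(Mx)_{i'},\qquad\text{so}\qquad
\partial_{i'}F-\partial_iF\le\kappa(w_{i'}-w_i)=-4\varepsilon .
\]
Stationarity, however, gives $\partial_iF\le-1+\varepsilon$ and $\partial_{i'}F\ge-1-\varepsilon$. Thus the support is contained in $\{j^*\}$, and $(Mx)_{j^*}=\varrho$.

If $\varrho\le2$, then $\eta=2$. If $2<\varrho<3$, then $\mu\varrho\ge1.2$. Each contradicts \eqref{kkt} at $j=o$. Hence $\varrho>4$, and the support is $\{\theta\}$.
\end{proof}

\begin{theorem}[Optimality of both counts]\label{lower}
There are absolute constants $\ell,\sigma,\Delta$ such that the following holds for all sufficiently small $\epsilon$. Consider a randomized algorithm that returns an $\epsilon$-stationary point on every lasso instance with these constants and $\lambda=1$, in every dimension. In the worst case:
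\begin{itemize}
\item[(i)] it draws $\Omega(\epsilon^{-2})$ samples, even if it sees each realization in full;
\item[(ii)] if it accesses realizations through evaluations, it makes $\Omega(\epsilon^{-3}/\log^2(1/\epsilon))$ evaluations, even with arbitrary adaptive reuse of samples.
\end{itemize}
\end{theorem}
\begin{proof}
By Markov's inequality, the output has $\Res\le2\epsilon$ with probability at least $3/4$.

(i) Take $d=l=1$ and $f_{1,\xi}(x)=x-\xi$, where $\xi$ is Gaussian with variance $1$ and mean $a\in\{2,2+10\epsilon\}$. Let $f_2$ be the Huber function whose derivative is the projection onto $[-3,3]$. Suppose that $\Res\le2\epsilon$. If $y\le0$, then $F'(x)\le2\epsilon-2$, whereas $|F'(x)|\le1+4\epsilon$. So $y>0$, which gives $|x-(a-1)|\le4\epsilon$. The output thus identifies $a$. By Pinsker's inequality this needs $\Omega(\epsilon^{-2})$ samples.

(ii) Use the tree instance with a uniformly random $\theta$. If $\Res(x,y,z)\le2\epsilon$, then
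\[
\dist(0,\nabla F(y)+\partial\|y\|_1)\le2(L+2)\epsilon .
\]
With $T=\lfloor\kappa/(32(L+2)\epsilon)\rfloor$, Lemma~\ref{leaf} shows that $y$ reveals $\theta$.

An evaluation depends on at most $C_2$ signs of one sample, and their indices are determined by the query point. All signs are independent given $\theta$, and reading one again adds no information. So an evaluation can be simulated by at most $C_2$ \emph{probes}, each of which selects a vertex $j$ and receives a fresh sign with mean $h_j$. We count the guess of $\theta$ as one last probe.

View vertices as binary strings, and let $p(j)$ be the length of the common prefix of $j$ and $\theta$. Then $h_j=(T+|j|-2p(j))/(4T)$. Let $b=\lceil12\log_2T\rceil$, and define $h_j^{(i)}\in[0,1/2]$ by replacing $p(j)$ with $\min\{p(j),ib\}$. Suppose that the probes fit into $\lfloor T/b\rfloor$ phases of $n=\lfloor T^2/b\rfloor$ probes each.

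Consider the modified experiment in which phase $i$ uses the means $h^{(i)}$. Let $E_i$ be the event that phase $i$ selects a vertex with $p(j)\ge ib$. The true and modified experiments can be coupled to agree until some $E_i$ occurs. A correct guess implies some $E_i$.

In the modified experiment, condition on the first $(i-1)b$ bits of $\theta$ and on the history before phase $i$. The next $b$ bits are still uniform. If phase $i$ used $h^{(i-1)}$, its probes would be independent of these bits, and $E_i$ would have probability at most $n2^{-b}$.

The means $h^{(i)}$ and $h^{(i-1)}$ differ by at most $b/(2T)$. For signs with means $u,u_0\in[0,1/2]$, the likelihood ratio has second moment $1+(u-u_0)^2/(1-u_0^2)$ under $u_0$. The likelihood ratio of the whole phase therefore has second moment at most $(1+b^2/(3T^2))^n\le2^{b/2}$. By the Cauchy--Schwarz inequality,
\[
\Pr(E_i)\le\sqrt{n2^{-b/2}}\le T^{-2}.
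\]
The guess is thus correct with probability at most $1/T<3/4$. So the algorithm needs $\Omega(T^3/\log^2T)$ probes, which proves (ii).
\end{proof}

\begin{remark}
By (ii), every single-pass method, including that of \cite{wang}, needs nearly $\epsilon^{-3}$ samples on lasso problems for which Algorithm 2 needs $\tO(\epsilon^{-2})$. The instance has dimension $2^{\Theta(1/\epsilon)}$. In that dimension a bound of the form $\epsilon^{-2}\log d$ would also be of order $\epsilon^{-3}$.
\end{remark}

\end{document}
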